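# An Obstruction at Infinity to Certificates of Safety and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converse theorems for safe stabilization produce two kinds of certificates. Lyapunov-barrier functions blow up at the boundary of the safe set, whereas compatible pairs of control Lyapunov and barrier functions stay finite there. We show that the first kind cannot always be converted into the second. In every dimension $n\ge3$, we construct an unbounded safe set with smooth boundary on which the single integrator has a Lyapunov-barrier function and is semiglobally safely stabilizable. Yet no control system has a locally Lipschitz safe stabilizing feedback on this set, or a compatible pair whose barrier has nonzero gradient on the boundary. In $\mathbb R^3$, the set is a corridor containing a cable with a free end and infinitely many knots. The proof rests on a lower bound that is sharp up to an additive constant. One knot at distance $L$ forces every continuous family of safe paths, from all states to the goal, to contain a path that comes within distance $2$ of the goal and then retreats to distance $L$. For the single integrator and smooth boundaries, we also characterize the sets that admit such a pair. In that setting the two kinds of certificates are equivalent if the set is planar, compact, or defined by a polynomial.

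## I. Introduction

A common way to stabilize an equilibrium without leaving a safe set is to combine a control Lyapunov function (CLF) with a control barrier function (CBF). The method needs the two functions to be compatible, meaning that one input satisfies both of their inequalities. Compatibility can fail because the system lacks control authority, or because of the shape of the safe set. Failures of the second type limit every converse theorem, since no actuator removes them. This paper exhibits such a failure that is visible neither in a bounded part of the safe set nor in the topology of its interior.

#### Literature Review

Mestres and Cortés [1] prove converse theorems for CBFs [2] and compatible pairs on possibly unbounded safe sets. They contrast these pairs with the Lyapunov-barrier functions of [3], which blow up at the boundary, and they attribute the blow-up to the method of proof. Certificates on an open safe domain are also studied in [4], [5]. For compact safe sets, [6] shows that a strictly compatible pair is equivalent to a single Lyapunov function having the safe set as a sublevel set. It lists noncompact sets as future work.

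Several obstructions to safe stabilization are known. A region of attraction is diffeomorphic to Euclidean space [7], and the unsafe set cannot have a bounded component [8], [9], [1, Prop. V.1]. The Brockett-type conditions of [10], [11] concern the directions that a system can generate, so the single integrator satisfies them. The example below passes all of these tests. Noncompactness also causes difficulties in [12], where it is the attractor that is noncompact.

Our topological tools are classical. The example is modeled on wild arcs [13], [14]. Manifolds with interior $\mathbb R^3$ that cannot be compactified by adding boundary are known from the missing-boundary problem [15]. The deformation property in Lemma IV.2 is a form of inward tameness [16]. Wild embeddings are known to obstruct energy functions for diffeomorphisms [17] and the realization of compact sets as attractors [18]. The proof of Theorem V.1 uses Brown's shrinking argument [19], whose link to attractors appears in [20]. To our knowledge, the lower bound and the resulting statements about safe stabilization are new.

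#### Statement of Contributions

We consider safe sets with smooth boundary and the origin in their interior. All barriers are required to have nonzero gradient on the boundary.

(i) We prove a lower bound on how far safe trajectories must retreat after approaching the goal in a corridor with a knotted cable. It holds for any dynamics and controller whose trajectories depend continuously on the initial position. A smooth feedback for the single integrator attains it up to an additive constant.

(ii) For each $n\ge3$, we obtain a set on which the single integrator has a Lyapunov-barrier function, but no system has a compatible pair. In the three-dimensional example, locally Lipschitz controllers with bounded memory also fail, while one unbounded memory state suffices.

(iii) For the single integrator, we show that a strictly compatible pair exists exactly when there is a Lyapunov-barrier function and compatibility can be achieved outside a bounded set. The second condition is automatic for compact and polynomial sets.

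(iv) For the single integrator with $n\le3$, we show that unbounded retreat is the only obstruction on a contractible set. For connected planar sets, the necessary condition of [1, Prop. V.1] is also sufficient.

| Result | Assumptions | Statement |
|---|---|---|
| Thm. IV.4 | cable with last knot at height $L$ | least retreat is between $L$ and $L+2$ |
| Thm. IV.6, Cor. IV.7 | infinitely many knots, $n\ge3$ | Lyapunov-barrier function, but no pair |
| Thm. V.1 | single integrator | exact criterion for a pair |
| Cor. V.2 | single integrator, compact or polynomial set | pair $\iff$ Lyapunov-barrier function |
| Thm. V.4 | single integrator, $n\in\{2,3\}$ | pair $\iff$ contractible, with bounded retreat |

## II. Preliminaries

### A. Notation

Throughout, $n\ge2$, smooth means $C^\infty$, and $B_r$ is the open ball of radius $r$ about the origin. A function is *proper* on a set if its sublevel sets in that set are compact. We consider systems

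$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with $f$ locally Lipschitz. The *single integrator* is $\dot x=u$. A locally Lipschitz feedback is *safe stabilizing* on a closed set $\mathcal C$ if it makes $\mathcal C$ forward invariant and the origin asymptotically stable, with region of attraction containing $\mathcal C$.

A *regular set* is a set $\mathcal C=\{h\ge0\}$, where $h:\mathbb R^n\to\mathbb R$ is smooth, $h(0)>0$, and $\nabla h\ne0$ wherever $h=0$. It is *polynomial* if such an $h$ can be chosen polynomial. A vector field $F$ is *strictly inward* if $\nabla h^TF>0$ on $\partial\mathcal C$.

### B. Control Lyapunov and Barrier Functions

Let $\mathcal C$ be regular and let $\Gamma\supset\mathcal C$ be open. A positive definite $V\in C^1(\Gamma)$ that is proper on $\Gamma$ is a *CLF* if, for some positive definite $W$, each $x\in\Gamma\setminus\{0\}$ has an input with

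$$\nabla V(x)^Tf(x,u)\le-W(x). \tag{2}$$

A function $\tilde h\in C^1(\mathbb R^n)$ with the same sign as $h$ is a *CBF* if, for some extended class $\mathcal K_\infty$ function $\alpha$, each $x\in\mathcal C$ has an input with

$$\nabla\tilde h(x)^Tf(x,u)\ge-\alpha(\tilde h(x)). \tag{3}$$

For the extended CBFs (eCBFs) of [1], $\alpha$ may also depend on $\|x\|$, with $\alpha(0,\cdot)=0$.

**Definition II.1** *(Regular compatible pair):* The functions $V,\tilde h$ are *(strictly) compatible* if, at each $x\in\mathcal C\setminus\{0\}$, one input satisfies (2) and (3) (strictly). The pair is *regular* if $\nabla\tilde h\neq0$ on $\partial\mathcal C$. The set $\mathcal C$ is *certifiable* if the single integrator has a regular, strictly compatible CLF-CBF pair on it.

Regularity is the hypothesis under which a CBF certifies safety in [1, Thm. II.3]. At a boundary point where the gradient vanishes, (3) holds for every input.

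**Definition II.2** *(Lyapunov-barrier function):* A *Lyapunov-barrier function* for the single integrator is a smooth, positive definite function on $\operatorname{Int}(\mathcal C)$ that is proper on $\operatorname{Int}(\mathcal C)$ and has no critical point other than the origin.

**Definition II.3** *(Conflict point):* Let $V$ be $C^1$ near $\mathcal C$. A point $x\in\mathcal C\setminus\{0\}$ is a *conflict point* of $V$ if $\nabla V(x)=0$, or if $x\in\partial\mathcal C$ and $\nabla V(x)$ is a positive multiple of $\nabla h(x)$.

Conflict points do not depend on the choice of $h$ and are preserved by diffeomorphisms fixing the origin. The next three results use standard arguments to pass between functions and vector fields.

**Lemma II.4** *(Descent away from conflict points):* Let $Q\subset\mathcal C$ be closed and contain no conflict point of $V$. There is a bounded, smooth, strictly inward field $F$ on $\mathbb R^n$ with $F(0)=0$ and $\nabla V^TF<0$ on $Q\setminus\{0\}$.

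*Proof.* For each $x\in(Q\cup\partial\mathcal C)\setminus\{0\}$, choose a vector $v$ and an open ball about $x$ that misses the origin, such that $\nabla V^Tv<0$ on the part of $Q$ in the ball and $\nabla h^Tv>0$ on the part of $\partial\mathcal C$ in the ball. If $x\in Q\cap\partial\mathcal C$, the vector
$$v=\frac{\nabla h(x)}{\|\nabla h(x)\|}-\frac{\nabla V(x)}{\|\nabla V(x)\|}$$
works. Otherwise a small ball meets only one of the two sets, and we take $-\nabla V(x)$ or $\nabla h(x)$.

Extract a countable subcover, with vectors $v_i$. Let $\chi_i\ge0$ be smooth and positive exactly on the $i$th ball. Set $F=\sum_i\epsilon_i\chi_iv_i$, with $\epsilon_i>0$ so small that the $i$th term has $C^i$ norm at most $2^{-i}$. ∎

**Proposition II.5** *(Reduction to the single integrator):* Let $\mathcal C$ be regular. Suppose some system (1) has a safe stabilizing feedback on $\mathcal C$, or a regular compatible pair formed by a CLF and a CBF or eCBF. Then $\mathcal C$ is certifiable, and the single integrator has a smooth, strictly inward, safe stabilizing feedback.

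*Proof.* We use the converse Lyapunov theorem [21, Thm. 4.17]. For a locally Lipschitz field $F$ with an asymptotically stable origin, it gives a smooth positive definite $V$, proper on the region of attraction, with $\nabla V^TF\le-W$ for a continuous positive definite $W$.

Under either hypothesis we therefore have a positive definite $V$ that is proper on $\mathcal C$. At each $x\in\mathcal C\setminus\{0\}$, some velocity $v$ satisfies $\nabla V^Tv<0$, together with $\nabla h^Tv\ge0$ if $x\in\partial\mathcal C$. In the second case this uses that $\nabla\tilde h$ is a positive multiple of $\nabla h$ on $\partial\mathcal C$. Hence $V$ has no conflict points. Lemma II.4 with $Q=\mathcal C$ gives a bounded, smooth, strictly inward, safe stabilizing $F$. Applying the converse theorem to $F$ and halving $W$, we get a CLF for which $u=F(x)$ satisfies (2) strictly.

Let $\phi$ be the flow of $F$, which is complete. A trajectory meets $\partial\mathcal C$ at most once, and does so transversally. Thus $(p,t)\mapsto\phi_t(p)$ is a diffeomorphism of $\partial\mathcal C\times\mathbb R$ onto an open set. The image of $\partial\mathcal C\times[-1,1]$ is closed.

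Let $\sigma$ be smooth, odd and nondecreasing, with $\sigma'(0)>0$ and $\sigma=1$ on $[1,\infty)$. Define $\tilde h(\phi_t(p))=\sigma(t)$ for $p\in\partial\mathcal C$, and $\tilde h=\operatorname{sign}h$ elsewhere. Then $\tilde h$ is smooth and $\nabla\tilde h^TF\ge0$, strictly on $\partial\mathcal C$. So $u=F(x)$ satisfies (3) strictly on $\mathcal C$ for any $\alpha$. ∎

**Lemma II.6** *(Bounded sets of conflict points):* Suppose a $C^1$ function $\rho$ is proper on $\mathcal C$ and has a bounded set of conflict points. Then there are a bounded, smooth, strictly inward field, with flow $\phi$, and a nonempty compact $K\subset\mathcal C$ with $\phi_t(K)\subset\operatorname{Int}(K)$ for $t>0$. Every compact subset of $\mathcal C$ is carried into $K$ in finite time.

*Proof.* Choose $c$ larger than the values of $\rho$ at the origin and at all conflict points. Apply Lemma II.4 to $Q=\mathcal C\cap\{\rho\ge c\}$, and set $K=\mathcal C\cap\{\rho\le c\}$. For $t>0$ we have $h>0$ and $\rho<c$ on $\phi_t(K)$. On each compact set $\mathcal C\cap\{c\le\rho\le c'\}$, the derivative of $\rho$ along the flow has a negative upper bound. ∎

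### C. Results from Topology

A manifold with boundary is *completable* if it is homeomorphic to $M\setminus X$, with $M$ a compact manifold and $X\subset\partial M$ closed. A 3-manifold is *irreducible* if every smoothly embedded 2-sphere in its interior bounds a ball. Polyhedra refer to a fixed triangulation. We use the following results.

**(T1)** A smooth manifold in which each compact set lies in an open set diffeomorphic to $\mathbb R^n$ is diffeomorphic to $\mathbb R^n$ [22]. So is a manifold carrying a smooth vector field with a globally asymptotically stable equilibrium [7].

**(T2)** A connected surface with finitely generated first homology is completable [16, Sec. 2]. A connected, orientable, irreducible 3-manifold is completable if each component of the complement of each compact polyhedron has finitely generated fundamental group [15].

**(T3)** In dimensions two and three, homeomorphic smooth manifolds with boundary are diffeomorphic [23], [24], and a compact contractible manifold is a ball [23], [25]. A smooth 2-sphere in $\mathbb R^3$ bounds a ball [23].

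**(T4)** The exterior of the trefoil knot has nonabelian fundamental group. Its first homology is infinite cyclic and generated by a meridian [26].

A Lyapunov-barrier function exists if and only if $\operatorname{Int}(\mathcal C)$ is diffeomorphic to $\mathbb R^n$. For one direction, apply (T1) to its negative gradient. For the other, pull back $\|\cdot\|^2$ by a diffeomorphism sending $0$ to $0$.

## III. Problem Statement

On every regular set the single integrator has a CLF and a CBF separately, namely $\|x\|^2$ and $h$. Problems (P2) and (P3) of [1] ask when compatible ones exist. By Proposition II.5, no such converse theorem can produce a regular pair on a set that is not certifiable, whatever it assumes about the dynamics. We ask:

**(Q1)** Is a set certifiable whenever it has a Lyapunov-barrier function? Does it help if each bounded set of initial states can be safely stabilized?

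**(Q2)** On a certifiable set, how much overshoot can a distant feature of the set force on states near the origin?

**(Q3)** Which regular sets are certifiable?

Section IV answers (Q1) and (Q2), and Section V answers (Q3).

## IV. Lower Bounds for Safe Stabilization

### A. Plans and Their Rebound

Our lower bound uses only continuity of trajectories, so we state it without reference to a controller.

**Definition IV.1** *(Plan and rebound):* A *plan* on $X\subset\mathcal C$ is a continuous map $P:X\times[0,\infty)\to\mathcal C$ with $P(x,0)=x$. Its *rebound* is
$$b_P(r)=\sup\{\|P(x,t)\| : x\in X,\ 0\le s\le t,\ P(x,s)\in B_r\}.$$

For the flow of a static feedback on $X=\mathcal C$, this is the largest overshoot from $\mathcal C\cap B_r$.

**Lemma IV.2** *(Stopping a plan):* Suppose every path of $P$ meets $B_r$, and let $K\subset\mathcal C\cap B_r$ be compact. Then the inclusion $X\setminus K\to\mathcal C\setminus K$ is homotopic, within $\mathcal C\setminus K$, to a map whose values have norm at most $b_P(r)$.

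*Proof.* For $x\in X\setminus K$, let $I(x)$ be the set of $t\ge0$ such that $P(x,[0,t])$ meets $B_r$ and misses $K$. This set is an interval. It is clearly nonempty if the path never meets $K$. Otherwise it contains the times just before the first meeting, because $K$ lies in the open set $B_r$.

For fixed $t$, the set $\{x:t\in I(x)\}$ is open in $X\setminus K$. Take a locally finite partition of unity $\{\chi_i\}$ subordinate to these sets, with associated times $t_i$. Then $\tau=\sum_it_i\chi_i$ is continuous and $\tau(x)\in I(x)$. The required homotopy is $P(x,s\tau(x))$, $s\in[0,1]$. ∎

### B. A Corridor with a Knotted Cable

**Example IV.3** *(Knotted cable):* Write $x=(y,z)\in\mathbb R^2\times\mathbb R$. The corridor is $\{\|y\|\le1\}$. Fix a small $\varepsilon>0$ and a smooth embedding
$$\psi:\{\|y\|\le2\varepsilon\}\times[0,1]\to\{\|y\|<1\}\times[0,1]$$
whose core is an arc tied in a trefoil knot. We take $\psi$ to be the identity for $z\le1/4$ and for $z\ge3/4$, and to map the remaining points into $\{1/4<z<3/4\}$.

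For $S\subset\mathbb Z_{>0}$, define $\psi_S$ on the tube $\{\|y\|\le2\varepsilon\}$ as the translate of $\psi$ on each slab $\{k\le z\le k+1\}$ with $k\in S$, and as the identity elsewhere. Let $c$ be smooth and nondecreasing, with $c(z)=z-1/2$ for $z\le1/2$ and $c(z)=\varepsilon^2$ for $z\ge1$. Set
$$O=\{\|y\|^2<c(z)\},\qquad \mathcal C_S=\{\|y\|\le1\}\setminus\psi_S(O).$$
The obstacle $\psi_S(O)$ is a cable. It starts at height $1/2$, runs upward forever, and has a knot just above each height in $S$.

The set $\mathcal C_S$ is regular. To see this, let $\eta$ be smooth and nondecreasing, with $\eta(0)=0$, $\eta'(0)>0$ and $\eta=1$ on $[\varepsilon^2,\infty)$. Put $g(\psi_S(y,z))=\eta(\|y\|^2-c(z))$, and $g=1$ off the image of $\psi_S$. Then $h=(1-\|y\|^2)g$ defines $\mathcal C_S$, has $0$ as a regular value, and satisfies $h\le1$. △

Let $\mathcal C_S^\delta$ be the set of points at distance at least $\delta$ from $\mathbb R^3\setminus\mathcal C_S$.

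**Theorem IV.4** *(Knots force rebound):* There is $\delta>0$, independent of $S$, such that:

(i) if $r\ge2$ and $P$ is a plan on $\mathcal C_S^\delta$, with values in $\mathcal C_S$, all of whose paths meet $B_r$, then $b_P(r)>k$ for every $k\in S$;

(ii) if $S$ is finite and nonempty, then $\mathcal C_S$ is certifiable, and the single integrator has a smooth safe stabilizing feedback whose flow $P$ satisfies $b_P(2)\le\max S+2$.

*Proof.* **We first show (i).** The block
$$E=\big(\{\|y\|\le1\}\times[0,1]\big)\setminus\psi\big(\{\|y\|<\varepsilon\}\times[0,1]\big)$$
is a trefoil exterior. By (T4), its interior contains two loops with a common base point whose classes do not commute in $\pi_1(E)$. Let $Y$ be their union, and let $\delta$ be the distance from $Y$ to $\mathbb R^3\setminus E$.

Fix $k\in S$, and let $E_k,Y_k$ be the translates of $E,Y$ by height $k$. Then $E_k=\mathcal C_S\cap\{k\le z\le k+1\}$ and $Y_k\subset\mathcal C_S^\delta$. Define
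$$N=\mathcal C_S\cap\{z>1\},\qquad N^-=N\cap\{z\le k\},\qquad N^+=N\cap\{z\ge k+1\}.$$

Suppose $b_P(r)\le k$. Apply Lemma IV.2 with $K=\mathcal C_S\cap\{|z|\le1\}\subset B_2$. A path in $\mathcal C_S\setminus K$ that starts in $N$ stays in $N$. Hence $Y_k$ can be deformed within $N$ into $N^-$. If $k=1$, then $N^-$ is empty and we have a contradiction. Assume $k\ge2$.

The sets $N^\pm$ are connected, and each meets $E_k$ in an annulus. Each is a chain of knotted and straight blocks glued along annuli. By (T4) and the Mayer–Vietoris sequence, $H_1(N^\pm)$ is infinite cyclic and generated by the core circle of that annulus. Abelianization therefore retracts $\pi_1(N^\pm)$ onto the fundamental group of the annulus. By van Kampen's theorem, these two retractions and the identity of $\pi_1(E_k)$ define a homomorphism
$$q:\pi_1(N)\to\pi_1(E_k).$$
It is the identity on $\pi_1(E_k)$ and maps $\pi_1(N^-)$ onto a cyclic group.

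The deformation of $Y_k$ shows that its two loops are conjugate, by one and the same element of $\pi_1(N)$, to loops in $N^-$. Their images under $q$ therefore commute. These images are their classes in $\pi_1(E_k)$, which do not commute. This proves (i).

**We now show (ii).** On $\mathcal C_\emptyset$, the function $\|x\|^2$ has no conflict points. On the wall, the inward normal $(-y,0)$ has negative inner product with $x$. On the cable, the inward normal $(2y,-c'(z))$ has nonpositive last component, while $z\ge1/2$.

Let $k\ge1$ and $S\subset\{1,\dots,k\}$. We untie the knots by pulling the free end through them. Take a smooth $\chi\ge0$ with compact support in $\{\|y\|<2\varepsilon,\ 1/4<z<k+1\}$, equal to $1$ on $\{\|y\|\le\varepsilon\}\times[1/2,k+3/4]$. Let $\Lambda$ be the time-$(k+1)$ map of the field $(0,0,\chi)$. Then $\Lambda(O)$ lies in the part of the tube with $z>k+3/4$, where $\psi_S$ is the identity.

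Extend $\Lambda_S=\psi_S\Lambda\psi_S^{-1}$ by the identity to a diffeomorphism of $\mathbb R^3$. We have $\Lambda_S(\psi_S(O))=\Lambda(O)$, so $\Phi=\Lambda_S^{-1}\Lambda$ maps $O$ onto $\psi_S(O)$. Its support lies in $\{\|y\|<1,\ 1/4<z<k+1\}$. Hence $\Phi(\mathcal C_\emptyset)=\mathcal C_S$ and $\Phi(0)=0$. Put
$$V_k(x)=\|\Phi^{-1}(x)\|^2,\qquad R_k=\sqrt{(k+1)^2+1}\in\big(k+1,\,k+\tfrac54\big). \tag{4}$$
Then $V_k$ has no conflict points on $\mathcal C_S$. It equals $\|x\|^2$ on $B_{1/4}$, and $\{V_k\le R_k^2\}=\overline B_{R_k}$ because $\Phi$ is supported in $B_{R_k}$.

Take $k=\max S$. Lemma II.4 with $Q=\mathcal C_S$ gives a safe stabilizing feedback that keeps $\mathcal C_S\cap\overline B_{R_k}$ invariant. So $b_P(2)\le R_k<k+2$, and Proposition II.5 gives certifiability. ∎

**Remark IV.5** *(The effect of one distant knot):* Let $S=\{L\}$ with $L\geq2$. Then $\|x\|^2$ has no conflict points in $\overline B_L$. A safe feedback for the single integrator therefore drives all of $\mathcal C_S\cap\overline B_L$ to the origin with decreasing norm. However, every safe feedback that attracts all of $\mathcal C_S^\delta$ sends some state of $B_2$ beyond distance $L$. This answers (Q2). •

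### C. A Safe Set with No Compatible Pair

The next result answers (Q1) in the negative. It allows an auxiliary state $w\in\mathbb R^p$, with $p=0$ for static feedback.

**Theorem IV.6** *(Infinitely many knots):* Let $S$ be infinite, let $\mathcal C=\mathcal C_S$, and let $\delta$ be as in Theorem IV.4.

(i) For each $R$, the single integrator has a smooth, strictly inward feedback that makes the origin asymptotically stable and attracts $\mathcal C\cap B_R$.

(ii) $\operatorname{Int}(\mathcal C)$ is diffeomorphic to $\mathbb R^3$, so a Lyapunov-barrier function exists.

(iii) Let $\mathcal W\subset\mathbb R^p$ be compact and $w_0\in\mathcal W$. Let $\Omega$ be a closed set with
$$\mathcal C_S^\delta\times\{w_0\}\subset\Omega\subset\mathcal C\times\mathcal W$$
that is forward invariant for a locally Lipschitz field on $\mathbb R^3\times\mathbb R^p$. Then, for every $r$, some trajectory in $\Omega$ satisfies $\|x(t)\|\ge r$ throughout its forward interval of existence.

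(iv) No system (1) has a safe stabilizing feedback or a regular compatible pair on $\mathcal C$, even with an eCBF. Every $C^1$ function that is proper on $\mathcal C$ has an unbounded set of conflict points.

*Proof.* **(i)** The sets $\mathcal C$ and $\mathcal C_{S\cap[1,k]}$ coincide on $\{z<k+5/4\}\supset\overline B_{R_k}$. Thus the function $V_k$ in (4), built for $S\cap[1,k]$, has no conflict points in its sublevel set $Q=\mathcal C\cap\overline B_{R_k}$. Lemma II.4 gives a strictly inward $F_k$ under which $Q$ is forward invariant and attracted to the asymptotically stable origin. Take $k\ge R$.

**(ii)** The open set $\operatorname{Int}(\mathcal C)\cap B_{R_k}$ is forward invariant under $F_k$ and attracted to the origin. By (T1) it is diffeomorphic to $\mathbb R^3$. These sets exhaust $\operatorname{Int}(\mathcal C)$, so (T1) applies again.

**(iii)** Suppose the $x$-component of every trajectory in $\Omega$ meets $B_r$. We may assume $r\ge2$. No trajectory in $\Omega$ escapes in finite time, since $w$ is bounded and the tail of such a trajectory would miss $B_r$.

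The set $D=\Omega\cap\{\|x\|\le r\}$ is compact. Each trajectory from $D$ has $x(t)\in B_r$ for some $t\ge1$. By continuity and compactness, this time can be chosen in a fixed interval $[1,T]$. Trajectories from $D$ thus return to $D$ repeatedly, and stay in the compact set reachable from $D$ within time $T$. The $x$-components of the trajectories from $\mathcal C_S^\delta\times\{w_0\}$ then form a plan with $b_P(r)<\infty$. This contradicts Theorem IV.4(i).

**(iv)** Otherwise Proposition II.5 or Lemma II.6 would give a field violating (iii) with $p=0$ and $\Omega=\mathcal C$. ∎

**Corollary IV.7** *(Every dimension $n\ge3$):* For each $n\ge3$, there is a regular set in $\mathbb R^n$ with a Lyapunov-barrier function and with properties (i) and (iv) of Theorem IV.6.

*Proof.* With $h$ as in Example IV.3 and $S$ infinite, take
$$\Omega=\{(x,w)\in\mathbb R^3\times\mathbb R^{n-3}:h(x)\ge\|w\|^2\}.$$
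The gradient $(\nabla h,-2w)$ does not vanish on $\partial\Omega$, so $\Omega$ is regular. The map $(x,w)\mapsto(x,w/\sqrt{h(x)})$ identifies its interior with the product of $\operatorname{Int}(\mathcal C_S)$ and an open ball, hence with $\mathbb R^n$. Since $\|w\|\le1$ on $\Omega$, Theorem IV.6(iii) applies, and (iv) follows as before.

For $\gamma>0$, the conflict points of $V_k(x)+\gamma\|w\|^2$ are the points $(x,0)$ with $x$ a conflict point of $V_k$. Its sublevel set in $\Omega$ at level $R_k^2$ therefore has none. For small $\gamma$, this set contains $\Omega\cap\{\|x\|\le k\}$. Lemma II.4 gives (i). ∎

**Remark IV.8** *(Scope of the obstruction):* In Theorem IV.6(iii), $w$ may be a bounded velocity, a bounded controller memory, or the phase of a periodic feedback. Shrinking the safe set by a margin of at most $\delta$ does not help.

The negative gradient of a Lyapunov-barrier function does bring every interior state to the origin. By Theorem IV.4(i), however, any locally Lipschitz feedback on $\operatorname{Int}(\mathcal C)$ that does so sends states of $B_2$ arbitrarily far away. A function that decreases along its trajectories and tends to infinity with $\|x\|$ must then be unbounded on $\operatorname{Int}(\mathcal C)\cap B_2$. On this set, blow-up at the boundary is unavoidable. •

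Compactness of $\mathcal W$ cannot be dropped.

**Proposition IV.9** *(One unbounded memory state suffices):* For infinite $S$, the set $\mathcal C_S\times\mathbb R$ is certifiable.

*Proof.* Multiply the field $F_k$ from the proof of Theorem IV.6(i) by a smooth nonnegative cutoff that equals $1$ on $\overline B_{R_k}$ and is supported in $B_{k+2}$. Its flow carries $\mathcal C_S\cap\overline B_{R_k}$ into $B_{1/4}$ in some time $T_k$, and $x^TF_k(x)\le0$ on $B_{1/4}$. Let $a_k\ge0$ be smooth and supported in $(k,k+1)$, with integral $T_k$. Let $\chi:\mathbb R^3\to[0,1]$ be smooth, positive exactly on $B_{1/4}$, and equal to $1$ near $0$. Consider
$$\dot x=-\chi(x)x+\sum_{k\ge1}a_k(w)F_k(x),\qquad \dot w=1-\chi(x)-\chi(x)w.$$
Solutions exist for all $t\ge0$, because $|\dot w|\le1+|w|$ and each $F_k$ is bounded. Since $\nabla h^T\dot x\ge0$ on $\partial\mathcal C_S$, Nagumo's theorem gives forward invariance. Near the origin the system is $\dot x=-x$, $\dot w=-w$.

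If $x$ enters $B_{1/4}$, then $\frac d{dt}\|x\|^2\le-2\chi(x)\|x\|^2$ from that time on. Hence $x\to0$, and then $w\to0$. Suppose $x$ never enters $B_{1/4}$, so that $\dot w=1$. Choose an integer $k>\max\{\|x(0)\|,w(0)\}$. When $w$ reaches $k$, only fields supported in $B_{k+1}$ have acted, so $\|x\|\le R_k$. While $w\in[k,k+1]$, the state follows $F_k$ for total time $T_k$ and enters $B_{1/4}$, a contradiction. The feedback is thus safe stabilizing, and Proposition II.5 applies. ∎

## V. Converse Results for the Single Integrator

We now address (Q3). The results show that a set answering (Q1) in the negative must be unbounded, nonpolynomial, and of dimension at least three.

### A. A Criterion in Every Dimension

**Theorem V.1** *(Characterization of certifiable sets):* A regular set $\mathcal C\subset\mathbb R^n$ is certifiable if and only if both of the following hold:

(a) it has a Lyapunov-barrier function;

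(b) some $C^1$ function that is proper on $\mathcal C$ has a bounded set of conflict points.

*Proof.* If $\mathcal C$ is certifiable, its CLF satisfies (b). The smooth feedback of Proposition II.5 makes the origin globally asymptotically stable on $\operatorname{Int}(\mathcal C)$, so (T1) gives (a). We prove the converse in two steps.

*First step: an attractor inside nested copies of $\mathbb R^n$.* Let $F$, $\phi$ and $K$ be given by Lemma II.6. The set $\mathcal A=\bigcap_{t\ge0}\phi_t(K)$ is compact and invariant in both directions of time. By (a), there is an open set $G_0$, diffeomorphic to $\mathbb R^n$ and with compact closure in $\operatorname{Int}(\mathcal C)$, that contains $\phi_1(K)\cup\{0\}$. Choose $T>0$ with $\phi_T(\overline G_0)\subset\phi_1(K)$. Set $G_j=\phi_{jT}(G_0)$ and $K_j=\phi_{jT+1}(K)$. Then
$$\overline G_{j+1}\subset K_j\subset G_j,\qquad \bigcap_jG_j=\mathcal A. \tag{5}$$
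Each $K_j$ is forward invariant, and every trajectory from $\mathcal C$ enters it.

*Second step: shrinking the attractor to the origin.* We construct diffeomorphisms $\Theta_j$ of $\mathbb R^n$ with $0\in\Theta_j(G_j)$, starting from the identity $\Theta_0$. The set $\Theta_j(G_j)$ is diffeomorphic to $\mathbb R^n$. So a diffeomorphism $\theta_j$ with compact support in it sends a point of $\Theta_j(G_{j+1})$ to $0$ and sends the compact set $\Theta_j(\overline G_{j+1})$ into $B_{1/(j+1)}$. To obtain $\theta_j$, first move the point, and then contract radially in a global chart centered at $0$. Put $\Theta_{j+1}=\theta_j\Theta_j$.

For $i\ge j$, the maps $\Theta_i$ and $\Theta_j$ agree outside $G_j$. Moreover, $\bigcap_j\Theta_j(\overline G_j)=\{0\}$. The sequence therefore stabilizes locally to a diffeomorphism
$$\Theta:\mathbb R^n\setminus\mathcal A\to\mathbb R^n\setminus\{0\}.$$
It is the identity outside $G_0$, and it maps $G_j\setminus\mathcal A$ onto $\Theta_j(G_j)\setminus\{0\}$.

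The pushforward $\Theta_*F$ is strictly inward. By (5), the sets $\Theta(K_j\setminus\mathcal A)\cup\{0\}$ form a basis of neighborhoods of the origin. Every trajectory of $\Theta_*F$ from $\mathcal C\setminus\{0\}$ enters each of them and never leaves it.

Finally, choose a smooth $\lambda:\mathbb R^n\setminus\{0\}\to(0,1]$ such that $\lambda\Theta_*F$ extends smoothly by zero at the origin. A sum of bump functions supported away from $0$, with small enough coefficients as in Lemma II.4, has this property. Multiplication by $\lambda$ preserves the oriented orbits. The resulting field is safe stabilizing, and Proposition II.5 completes the proof. ∎

Corollary IV.7 shows that (a) does not imply (b) for any $n\ge3$.

**Corollary V.2** *(Compact and polynomial sets):* A compact or polynomial regular set satisfies (b). It is therefore certifiable if and only if it has a Lyapunov-barrier function.

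*Proof.* The conflict points of $\|x\|^2$ are critical points of its restriction to $\partial\mathcal C$. They form a bounded set if $\mathcal C$ is compact. They also do so if $h$ is polynomial, because a polynomial has finitely many critical values on a nonsingular real algebraic set [27, Cor. 2.8]. ∎

**Remark V.3** *(Relation to the compact converse theorem in [1]):* On a compact set, [1, Thm. V.3(i)] derives a strictly compatible pair from a strictly inward feedback and a separate stabilizing feedback. That statement needs a further hypothesis. On a planar annulus containing the origin in its interior, the single integrator has the feedbacks $\nabla h$ and $-x$, yet [1, Prop. V.1] excludes a pair. For the single integrator, Corollary V.2 identifies the missing hypothesis: $\operatorname{Int}(\mathcal C)$ must be diffeomorphic to $\mathbb R^n$. Theorem IV.6 shows that the statement so corrected does not extend to all unbounded sets. •

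### B. Dimensions Two and Three

Call a plan on $\operatorname{Int}(\mathcal C)$ *confining* if all its paths meet one fixed ball and $b_P(r)<\infty$ for every $r$. In low dimensions, contractibility and a confining plan are enough to recover a static feedback and a compatible pair.

**Theorem V.4** *(Rebound is the only further obstruction):* For a regular set $\mathcal C\subset\mathbb R^n$ with $n\in\{2,3\}$, the following are equivalent:

(i) $\mathcal C$ is certifiable;

(ii) $\mathcal C$ is contractible and has a confining plan;

(iii) $\mathcal C$ is contractible and, for each compact polyhedron $K\subset\mathcal C$, every component of $\mathcal C\setminus K$ has finitely generated fundamental group;

(iv) $\mathcal C$ is diffeomorphic to $\overline B_1\setminus X$ for some closed $X\subset\partial B_1$.

*Proof.* We use throughout that the inclusion of the interior of a manifold with boundary is a homotopy equivalence.

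**(i)⇒(ii).** Condition (a) of Theorem V.1 gives contractibility. By condition (b), Lemma II.6 applies, and its flow is a confining plan.

**(ii)⇒(iii).** Let $N$ be a component of $\mathcal C\setminus K$. Choose $r$ so large that $K\subset B_r$ and all paths meet $B_r$. Let $K'\supset K$ be a compact polyhedron in $\mathcal C$ containing all points of $\mathcal C$ with norm at most $b_P(r)$. By Lemma IV.2, the inclusion $N\cap\operatorname{Int}(\mathcal C)\to N$ is homotopic to a map into $K'\setminus K$. Its domain is connected, so the image lies in one component $N'\subset N$ of $K'\setminus K$. Hence $\pi_1(N')\to\pi_1(N)$ is onto. The group $\pi_1(N')$ is finitely generated, since $K'\setminus K$ has the homotopy type of a finite complex.

**(iii)⇒(iv).** If $n=3$, then $\mathcal C$ is irreducible. Indeed, a smooth sphere in $\operatorname{Int}(\mathcal C)$ bounds a ball in $\mathbb R^3$. If that ball contained a point $p\notin\mathcal C$, the sphere could not be contracted in $\mathbb R^3\setminus\{p\}\supset\mathcal C$.

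In both dimensions, (T2) now gives a homeomorphism of $\mathcal C$ with $M\setminus X$, where $M$ is compact and $X\subset\partial M$ is closed. The interior of $M$ is homeomorphic to $\operatorname{Int}(\mathcal C)$, so $M$ is contractible. By (T3), $M$ is a ball, and the homeomorphism can be replaced by a diffeomorphism.

**(iv)⇒(i).** We may assume the diffeomorphism sends $0$ to $0$. Pull back the field $-x$ from $\overline B_1\setminus X$ to $\mathcal C$, and extend it smoothly from this closed set to $\mathbb R^n$. The result is safe stabilizing, so Proposition II.5 applies. ∎

**Corollary V.5** *(Geometric tests):* A regular set in $\mathbb R^2$ is certifiable if and only if it is connected and its complement has no bounded component. A regular set in $\mathbb R^2$, or a compact or polynomial regular set in $\mathbb R^3$, is certifiable if and only if it is contractible.

*Proof.* For $n=2$, the proof of (iii)⇒(iv) used only contractibility. For compact or polynomial sets, Corollary V.2 and Lemma II.6 supply a confining plan. This proves the second statement.

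Suppose $\mathcal C\subset\mathbb R^2$ is connected and its complement has no bounded component. Then $\operatorname{Int}(\mathcal C)$ is connected and contains the inside of each of its Jordan curves. It is therefore homeomorphic to a disc, and $\mathcal C$ is contractible. Conversely, the outer boundary circle of a bounded unsafe component lies in $\mathcal C$ and winds around an unsafe point. It cannot be contracted in $\mathcal C$. ∎

**Remark V.6** *(Dimension four):* The implication (ii)⇒(i) of Theorem V.4 fails for $n=4$. Mazur's manifold [28] is a compact, contractible, smooth domain in $\mathbb R^4$ whose boundary is not simply connected. The constant plan is confining. However, the interior is not simply connected at infinity, so it is not diffeomorphic to $\mathbb R^4$, and condition (a) of Theorem V.1 fails. •

## VI. Conclusions

We have shown that, in dimension three and higher, a Lyapunov-barrier function and semiglobal safe stabilizability do not imply the existence of a regular compatible pair. The cause is a forced retreat of trajectories, which we determined up to an additive constant for a cable with finitely many knots. For the single integrator on regular sets, we characterized when a regular pair exists and showed that the gap disappears for planar, compact and polynomial sets.

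The negative results hold for all locally Lipschitz dynamics, but they do not exclude discontinuous or hybrid controllers. The positive results are proved only for the single integrator. Finding a counterpart of Theorem V.1 for underactuated systems is a natural next step.
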